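# When Does Information Enlarge Conformal Prediction Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduction in conformal set size from an added feature has been proposed as a measure of information gain, supported by data processing inequalities that hold up to error terms. We ask which conformal scores obey the inequality exactly when the model is perfect. For deterministic, label-symmetric scores we give a complete classification: up to monotone transformations, only finitely many nondegenerate scores qualify. With $K\ge3$ labels, the probability score is the only continuous one. For the randomized Adaptive Prediction Sets (APS) score at miscoverage $\alpha$, the inequality holds if and only if the calibration size satisfies $n+1<2/\alpha$. Beyond this threshold, one binary feature can enlarge the average set by up to $K/4$ labels, and the constant is sharp. Finally, we find the most damaging feature for every label distribution. The resulting formula is the exact price of requiring both conditional coverage and data processing, and it is governed by guessing entropy.

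## 1 Introduction

Split conformal prediction turns a classifier into a set-valued predictor with guaranteed coverage (Angelopoulos et al., 2025). The guarantee holds for every score function, so scores are chosen for other reasons, such as small sets or good conditional coverage.

Set size is also read as a measure of uncertainty. Zhang and Bates (2026) recently gave this reading a decision-theoretic basis. They relate the set-size reduction from a new feature to a family of generalized mutual informations, and they prove approximate data processing inequalities (DPIs) for the probability score and for APS.

Even for a perfect model, their inequalities contain calibration terms, and for APS these need not vanish as the calibration set grows. It is therefore unclear whether a feature can really make the sets larger on average. More basically, does the information-theoretic reading belong to conformal prediction, or to particular scores?

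We make three contributions: (i) we classify the deterministic, label-symmetric scores that obey the DPI, without any smoothness assumption; (ii) we determine the calibration sizes at which APS obeys it, and the sharp order and constant of its violations; and (iii) we compute the worst-case feature for APS under any label distribution, which yields the smallest conditionally valid sets that never grow with information.

## 2 Preliminaries

The label $Y$ takes values in $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. We write $\mathcal P$ for the probability simplex, $\mathcal P^\circ$ for its strictly positive vectors, and $\mathcal P^\downarrow=\{p\in\mathcal P:p_1>\dots>p_K>0\}$. The sorted entries of $p$ are $p_{(1)}\ge\dots\ge p_{(K)}$, with equal probabilities ranked by label index. For a set of labels $\Gamma$, let $p(\Gamma)=\sum_{y\in\Gamma}p_y$. For a set of ranks $B$, let $\bar p_B=|B|^{-1}\sum_{j\in B}p_{(j)}$.

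**Oracle conformal prediction.** Given base features $Z$ and an added feature $X$, the two true posteriors are $P^{(1)}=p(\cdot\mid Z)$ and $P^{(2)}=p(\cdot\mid X,Z)$. They satisfy $\mathbb E[P^{(2)}\mid Z]=P^{(1)}$. We always apply the score $s(p,y)$ to the true posterior, so none of the effects below comes from model error.

Score ties are broken by an independent $V\sim\mathrm{Unif}[0,1]$ attached to each data point. The *threshold rule* at $(\tau,u)$ outputs
$$\{y:s(p,y)<\tau\}\cup\{y:s(p,y)=\tau,\ V\le u\}.$$
Given $n$ i.i.d. calibration points and $\alpha\in(0,1)$, let $r=\lfloor\alpha(n+1)\rfloor$. Split conformal prediction takes $(\tau,u)$ to be the $r$-th largest calibration pair $(s,V)$ in lexicographic order. If $r=0$, it outputs $\mathcal Y$.

Let $L^{(i)}_{n,\alpha}$ be the expected set size using $P^{(i)}$, averaged over the calibration data and the test point. Its population version $L^{(i)}_{\infty,\alpha}$ is the infimum of the expected sizes of threshold rules with coverage at least $1-\alpha$. The familiar Beta law of conformal coverage connects the two.

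**Proposition 1 (Calibration as a random level).** *If $r\ge1$, then $L^{(i)}_{n,\alpha}=\mathbb E\,L^{(i)}_{\infty,\beta}$, where $\beta\sim\mathrm{Beta}(r,n+1-r)$.*

**Set-size reduction.** Define $\Delta_{n,\alpha}=L^{(1)}_{n,\alpha}-L^{(2)}_{n,\alpha}$, which is the quantity $\mathbb E[\Delta_\alpha]$ of Zhang and Bates. A score *obeys the DPI* if $\Delta_{n,\alpha}\ge0$ for every distribution, every $n$ and every $\alpha$. This is equivalent to the Markov-chain form of the inequality: if $Y\to(X,Z)\to(\tilde X,Z)$, then adding $X$ to $(\tilde X,Z)$ gives the posterior $P^{(2)}$.

**Conformal loss and guessing entropy.** Zhang and Bates build their information measures from the loss $\ell_\lambda(y,\Gamma)=|\Gamma|+\lambda^{-1}\mathbf 1(y\notin\Gamma)$, whose Bayes action is $\Gamma^*_\lambda(p)=\{y:p_y\ge\lambda\}$. We also use the guessing entropy $G(p)=\sum_j j\,p_{(j)}$ (Massey, 1994), which is the expected rank of the true label.

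## 3 Exact Data Processing for Conformal Set Size

We first classify deterministic scores. We then turn to APS, first at finite calibration size and then under the worst possible feature. The proofs are in Appendix A.

### 3.1 Deterministic scores that obey data processing

A deterministic score is *symmetric* if the label of rank $j$ receives the score $\sigma_j(p)$, where $\sigma_1,\dots,\sigma_K$ are Borel functions of the sorted probabilities. It is *nondegenerate* if, for Lebesgue-almost every $p$, these $K$ values are not all equal. We do not assume that likelier labels receive smaller scores. A score $\sigma$ is *equivalent* to $\sigma^*$ if some strictly increasing $\psi$ satisfies $\sigma_j(p)=\psi(\sigma^*_j(p))$ for all $j$ and almost every $p$.

**Definition 1 (Tiered scores).** Split the ranks $1,\dots,K$ into consecutive intervals, called tiers and numbered $h=1,2,\dots$. Each tier is either declared *flat* or split into consecutive intervals called *blocks*. The corresponding tiered score is
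$$\sigma^*_j(p)=\begin{cases}2h&\text{if $j$ lies in the flat tier $h$},\\ 2h-\bar p_B&\text{if $j$ lies in the block $B$ of tier $h$}.\end{cases}$$

As the threshold rises, labels are admitted one tier at a time. Within a tier, blocks enter in decreasing order of average probability. One tier of singleton blocks gives the probability score $-p_y$, while $K$ flat tiers give top-$k$ sets.

**Theorem 1 (Classification of deterministic scores).**

*(a) Every tiered score obeys the DPI.*

*(b) Suppose that a nondegenerate symmetric score is not equivalent to a tiered score. Then there are a distribution with finitely valued features and a level $\alpha$ such that $\lim_{n\to\infty}\Delta_{n,\alpha}<0$.*

For each $K$, the DPI thus reduces an infinite-dimensional space of scores to a finite list. Part (a) also removes, for oracle models, the $O(n^{-1/2})$ term and the moment condition from Corollary 2 of Zhang and Bates.

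The main step in part (b) shows that the DPI forces the loss $\ell_\lambda$. Suppose a feature is informative only on a rare subpopulation. Any coverage gained or lost there is offset on the rest of the population, at some price $\lambda$ in coverage per label. The DPI then requires the sets to minimize expected $\ell_\lambda$ over a fixed menu of sets. Since the sets are nested across thresholds, only the tiered scores remain.

**Corollary 1 (Uniqueness of the probability score).** *Let $K\ge3$. If a nondegenerate symmetric score obeys the DPI and $s(\cdot,y)$ is continuous on $\mathcal P^\circ$ for every $y$, then it is equivalent to the probability score.*

In particular, for $K\ge3$ the DPI fails for the margin score $\max_{y'\ne y}p_{y'}-p_y$, the ratio score $-p_y/p_{(1)}$, and the Brier score $\|p\|^2-2p_y$. It also fails for the probability score after rescaling by any temperature other than one.

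### 3.2 Data processing for the APS score

The APS score (Romano et al., 2020) of the label of rank $j$ is $p_{(1)}+\dots+p_{(j-1)}+Up_{(j)}$, with $U\sim\mathrm{Unif}[0,1]$. It is randomized, so Theorem 1 does not cover it. Under an oracle model, it returns the smallest randomized sets with a given conditional coverage:
$$L^{(i)}_{\infty,\alpha}=\mathbb E\,S_\alpha(P^{(i)}),\qquad S_\alpha(p)=\min\Big\{\sum_y\pi_y:\ \pi\in[0,1]^K,\ \sum_y\pi_yp_y\ge1-\alpha\Big\}.\tag{1}$$
Averaged over all levels, its set-size reduction is a true information measure.

**Proposition 2 (Integral representation of guessing information).** *For APS,*
$$\int_0^1\Delta_{\infty,\alpha}\,d\alpha=\mathbb E\,G(P^{(1)})-\mathbb E\,G(P^{(2)})\ge0.$$

By Proposition 1, finite calibration also averages over levels. The next result says exactly when this averaging is enough.

**Theorem 2 (Calibration threshold for APS).** *Fix $K\ge2$, $n$ and $\alpha$. APS satisfies $\Delta_{n,\alpha}\ge0$ for every distribution if and only if*
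$$\alpha(n+1)<2.$$
*Otherwise, some distribution with a binary feature has $\Delta_{n,\alpha}\le-c\,(K-1)$, where $c>0$ depends only on $n$ and $\alpha$.*

At 90% coverage, APS satisfies the inequality exactly for $n\le18$ and can violate it for every $n\ge19$. Calibration noise can produce violations on individual draws, but on average it is what protects the inequality. A weaker inequality, which counts the labels that the set rules out, holds at every calibration size.

**Theorem 3 (Three-quarters DPI for APS).** *For every distribution, every $n\le\infty$ and every $\alpha$,*
$$K-L^{(2)}_{n,\alpha}\ \ge\ \tfrac34\big(K-L^{(1)}_{n,\alpha}\big).$$
*In particular, $\Delta_{n,\alpha}\ge-K/4$. Conversely, if $n<\infty$, $r\ge1$ and $2\alpha\le1-1/K$, then some distribution with a binary feature has*
$$-\Delta_{n,\alpha}\ \ge\ (K-1)\Big(\frac14-\frac1{2\sqrt r}\Big)-\frac\alpha2 .$$

The constants $3/4$ and $1/4$ are therefore optimal at every fixed $\alpha<1/2$. It follows that the slack in the APS inequality of Zhang and Bates (their Theorem 5) cannot be removed.

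### 3.3 Worst-case features and the price of conditional coverage

We now fix the distribution of $(Z,Y)$ and ask how large a new feature can make the APS sets. The answer is an integral over the Bayes actions of $\ell_\lambda$.

**Definition 2 (APS envelope).** For $\theta,N\ge0$, let
$$g_\theta(N)=\begin{cases}(N-\theta)^2/(4\alpha)&\text{if }(1-2\alpha)N>\theta,\\ N\big((1-\alpha)N-\theta\big)_+&\text{otherwise}.\end{cases}$$
The APS envelope is
$$\bar S_\alpha(p)=\min_{\theta\ge0}\Big\{\theta+\int_0^1g_\theta\big(|\Gamma^*_\lambda(p)|\big)\,d\lambda\Big\}.$$

The integral is a sum of $K$ terms, so computing $\bar S_\alpha$ is a one-dimensional convex problem.

**Theorem 4 (Worst-case feature for APS).** *For every distribution of $(Z,Y)$ and every $\alpha$,*
$$\max_X\,L^{(2)}_{\infty,\alpha}=\mathbb E\,\bar S_\alpha(P^{(1)}),$$
*where the maximum is over all features jointly distributed with $(Z,Y)$. It is attained by a feature with at most $K$ values. Moreover,*
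$$(1-\alpha)\big(2G(p)-1\big)\ \le\ \bar S_\alpha(p)\ \le\ \frac{2G(p)-1}{4\alpha},\tag{2}$$
*with equality on the left whenever $\alpha\ge1/2$.*

The extremal feature takes low-probability labels that APS could afford to ignore and concentrates their mass on a subpopulation where it no longer can. No other conditionally valid procedure escapes this. To state the consequence, call any assignment of a randomized set predictor to each joint distribution of features and label a *method*.

**Corollary 2 (Price of conditional coverage).** *Suppose that a method always has feature-conditional coverage at least $1-\alpha$, and that adding a feature never increases its expected set size. Then its expected size on $(Z,Y)$ is at least $\mathbb E\,\bar S_\alpha(P^{(1)})$. One such method attains this bound for every distribution.*

## 4 Related Work

The closest work is Zhang and Bates (2026), from which we take the setting, the loss $\ell_\lambda$ and set-size reduction. They prove approximate DPIs for two scores and leave other scores open. They do not give a converse or a lower bound on their error terms. Correia et al. (2024) bound conditional entropy by set size and use side information to shrink prediction sets. Set size integrated over levels appears in Vovk et al. (2016) and Chau et al. (2026), and Proposition 2 is an elementary calculation of this kind.

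The probability score minimizes expected size in the population (Vovk et al., 2016; Sadinle et al., 2019), and Tibshirani et al. (2026) give a finite-sample optimality theorem. Its DPI follows quickly from optimality. More generally, an optimum over a class of rules that is closed under garbling obeys a DPI (van Rooyen, 2026), and Theorem 1(a) uses this principle. Hybrids of thresholding and top-$k$ appear in Chzhen et al. (2021). Our contribution is the converse in Theorem 1(b), where the score is not assumed to optimize anything.

For uncertainty measures that average a fixed function of the posterior, the DPI is equivalent to concavity (DeGroot, 1962; see also Frankel and Kamenica, 2019). Jiao et al. (2015) single out the log loss by a different data processing axiom. Conformal set size is generally not such an average, since its threshold depends on the whole distribution. Our rare-subpopulation argument linearizes it, in the spirit of the local utilities of Machina (1982).

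It is classical that criteria other than expected utility can be averse to information (Wakker, 1988). The functional in our proof of Theorem 2 has the rank-dependent form of Yaari (1987). Theorem 4 solves a concavification problem in the sense of Kamenica and Gentzkow (2011), using the level-set decomposition familiar from Lovász (1983). Yang and Zentefis (2024) characterize the attainable distributions of posterior quantiles for a fixed ordering of states. APS size is a quantile of the label's rank, and here the ranking itself changes with the posterior.

## 5 Examples

We illustrate the results with two exact population calculations at $\alpha=0.1$. In both, $Z$ is constant and $X$ is a fair coin.

**A long tail ($K=1000$).** Label 1 has probability $0.9$, and the other labels share the remainder equally. Given $X$, the total tail mass is either $0$ or $0.2$.

**Three labels.** The prior is $(0.55,0.35,0.1)$. Given $X$, the posterior is $(0.4,0.4,0.2)$ or $(0.7,0.3,0)$.

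| Score | Long tail, without $X$ | Long tail, with $X$ | Three labels, without $X$ | Three labels, with $X$ |
|---|---|---|---|---|
| Probability | 1 | 1 | 2 | 2 |
| Top-$k$ | 1 | 1 | 2 | 2 |
| Margin | 1 | 1 | 2 | 13/6 |
| APS | 1 | 250.7 | 2 | 25/12 |

*Table 1: Expected set sizes at 90% coverage under an oracle model.*

In the first example, a feature carrying about $0.075$ nats enlarges the average APS set from one label to more than 250. This is the worst case to two decimal places, as $\theta=0.9$ in Definition 2 shows. Here $G=51$, so by Corollary 2 even a 50% conditional coverage guarantee, combined with data processing, costs $50.5$ labels. In the second example, the worst feature for APS gives $\bar S_{0.1}=2.16$, with the minimum at $\theta=1.8$.

## 6 Discussion

Whether set-size reduction measures information depends on the score. With at least three labels, the probability score is the only continuous, nondegenerate symmetric score for which the reduction is never negative. For APS, a negative reduction need not indicate a poor model or too little calibration data, since conditional coverage can force it. When APS is used to value features, averaging uniformly over levels restores non-negativity.

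**Limitations.** Our positive results assume an oracle model. Theorem 1 requires the DPI at all levels and identifies a score only up to a null set of posteriors. It does not classify randomized or label-dependent scores. Theorem 4 concerns population calibration. We have not measured how often large violations occur on real data.

## Appendix A: Proofs

We first reduce finite calibration to the population. Section A.2 treats deterministic scores, and Section A.3 treats APS.

### A.1 Proposition 1: Calibration as a random level

Let $S$ be the score of the true label. The rule at $(\tau,u)$ has coverage $c(\tau,u)=\mathbb P(S<\tau)+u\,\mathbb P(S=\tau)$. This function is lexicographically nondecreasing, and $c(S,V)$ is uniform on $[0,1]$. The calibrated coverage is therefore the $r$-th largest of $n$ independent uniforms, so the miscoverage $\beta$ is $\mathrm{Beta}(r,n+1-r)$.

Threshold rules are nested. The sizes of the rules with a given miscoverage thus span an interval, and the intervals for different miscoverages have disjoint interiors. All but countably many are single points. Since $\beta$ has a density, the calibrated rule almost surely has expected size $L^{(i)}_{\infty,\beta}$. ∎

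### A.2 Deterministic score results

#### A.2.1 Theorem 1(a): Tiered scores obey the DPI

Let $C$ be a threshold rule based on $Z$. We find a threshold rule $C'$ based on $(X,Z)$ with the same expected size and at least the same coverage. This gives $\Delta_{\infty,\alpha}\ge0$ for all $\alpha$, and Proposition 1 finishes the proof. The case $r=0$ is trivial.

There is a tier $h$, with ranks $(a,b]$, such that $C$ contains all earlier tiers and omits all later ones. Its expected size lies in $[a,b]$. Random tie-breaking lets us choose $C'$ with the same expected size and with threshold $\tau\in[2h-1,2h]$.

If the tier is flat, both rules output the top $b$ labels with the same probability, independently of the features, and otherwise output the top $a$. The sum of the $k$ largest probabilities is convex in $p$, so Jensen's inequality shows that $C'$ has at least the coverage of $C$.

Otherwise, let $M$ consist of $a$ and the right endpoints of the blocks of the tier. Both rules output sets with cardinality in $M$. Put $\lambda=2h-\tau$. Block averages are nonincreasing in rank, so $C'$ maximizes $P^{(2)}(\Gamma)-\lambda|\Gamma|$ over all $\Gamma$ with $|\Gamma|\in M$. Taking expectations,
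$$\mathbb P(Y\in C')-\lambda\,\mathbb E|C'|\ \ge\ \mathbb P(Y\in C)-\lambda\,\mathbb E|C|.$$
The size terms cancel. ∎

#### A.2.2 Data processing forces the conformal loss

If the features are finitely valued and the posteriors lie in $\mathcal P^\circ$, then $L^{(i)}_{\infty,\alpha}$ is continuous and piecewise linear in $\alpha$. It equals the size of any threshold rule with coverage exactly $1-\alpha$. Proposition 1 then gives $\Delta_{n,\alpha}\to\Delta_{\infty,\alpha}$. To prove Theorem 1(b), we may therefore assume that
$$\Delta_{\infty,\alpha}\ge0\quad\text{for all such distributions and all }\alpha,\tag{3}$$
and deduce that the score is equivalent to a tiered score. Write $C_\tau(p)=\{y:s(p,y)\le\tau\}$ and $C^-_\tau(p)=\{y:s(p,y)<\tau\}$.

**Lemma 1 (Prices).** *Assume (3). Suppose that $p^0\in\mathcal P^\circ$ and that $B=\{y:s(p^0,y)=\tau\}$ is nonempty. Call $\lambda=p^0(B)/|B|$ a price at $\tau$. For both $C=C_\tau$ and $C=C_\tau^-$, the function $p\mapsto p(C(p))-\lambda|C(p)|$ is convex on $\mathcal P^\circ$.*

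*Proof.* Let $c_u(p)$ and $a_u(p)$ be the coverage and expected size of the rule at $(\tau,u)$ when the posterior is $p$. Both are affine in $u$. Put $F_u=c_u-\lambda a_u$. By the choice of $\lambda$, the value $F_u(p^0)$ does not depend on $u$.

Fix $u\in(0,1)$ and set $1-\alpha=c_u(p^0)$. Let $p=wq+(1-w)q'$, with $q,q'\in\mathcal P^\circ$ and $w\in(0,1)$. Consider the following distribution. With probability $1-\epsilon$, both posteriors equal $p^0$. With probability $\epsilon$, the posterior given $Z$ is $p$, and $X$ refines it to $q$ or $q'$ with probabilities $w$ and $1-w$.

For either feature set, the coverage at $(\tau,u')$ is affine in $u'$ and lies within $\epsilon$ of the strictly increasing function $c_{u'}(p^0)$. For small $\epsilon$, it therefore equals $1-\alpha$ at some $u_i$, and $u_i\to u$ as $\epsilon\to0$. Using $\lambda a_{u_i}=c_{u_i}-F_{u_i}$,
$$\lambda L^{(1)}_{\infty,\alpha}=1-\alpha-(1-\epsilon)F_u(p^0)-\epsilon F_{u_1}(p),$$
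$$\lambda L^{(2)}_{\infty,\alpha}=1-\alpha-(1-\epsilon)F_u(p^0)-\epsilon\big[wF_{u_2}(q)+(1-w)F_{u_2}(q')\big].$$
By (3), $F_{u_1}(p)\le wF_{u_2}(q)+(1-w)F_{u_2}(q')$. Letting $\epsilon\to0$ shows that $F_u$ is convex. Now let $u\to1$ and $u\to0$. ∎

A *block rule* is specified by integers $0\le m_0<\dots<m_l\le K$ and a price $\lambda\in[0,1]$. It contains the ranks up to $m_0$ and omits the ranks above $m_l$. It contains the block $B=(m_{i-1},m_i]$ exactly when $\bar p_B>\lambda$. A rule whose block consists of all $K$ ranks is constant, and we represent it with $l=0$. Hence every block average is a nonconstant affine function on $\mathcal P^\downarrow$.

**Lemma 2 (Menus).** *In Lemma 1, if $\lambda\ne1/K$, then $C_\tau$ and $C^-_\tau$ agree almost everywhere with block rules.*

*Proof.* Let $C$ be either rule, and write $f_\Gamma(p)=p(\Gamma)-\lambda|\Gamma|$. Two distinct sets give the same affine function on the simplex only if they are $\emptyset$ and $\mathcal Y$ and $\lambda=1/K$. So the values $f_\Gamma(p)$ are distinct outside finitely many hyperplanes.

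The function $F(p)=f_{C(p)}(p)$ is convex on $\mathcal P^\circ$, hence continuous. Near any $p$ off the hyperplanes, continuity forces $C$ to be constant. Thus $f_{C(p)}$ agrees with $F$ on an open set, and convexity gives $f_{C(p)}\le F$ everywhere. It follows that $C(p)$ is the unique maximizer of $f_\Gamma(p)$ over the fixed menu $\{\Gamma:f_\Gamma\le F\text{ on }\mathcal P^\circ\}$. Equivalently, it minimizes expected $\ell_\lambda$ over this menu.

Since $F$ is permutation invariant, the menu consists of all sets whose cardinality lies in some $\{m_0<\dots<m_l\}$. The best set of each cardinality contains the likeliest labels. Adding the block $B$ changes the objective by $|B|(\bar p_B-\lambda)$, and the block averages decrease. The maximizer is therefore given by a block rule. ∎

#### A.2.3 Theorem 1(b): Classification of deterministic scores

We work on $\mathcal P^\downarrow$, where labels coincide with ranks, with normalized Lebesgue measure $\mathrm{vol}$. Sets are identified up to null sets. Define
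$$R_j(\tau)=\{p:\sigma_j(p)\le\tau\},\qquad v_j(\tau)=\mathrm{vol}\,R_j(\tau).$$

*Step 1: every $C_\tau$ is almost everywhere a block rule.* Let $\Omega$ be the set of $p$ whose scores are not all equal and for which $\bar p_B\ne1/K$ for every nonempty proper subset $B$. It has full measure. Let $\mathcal T$ be the set of score values taken on $\Omega$. Every $\tau\in\mathcal T$ has a price other than $1/K$, so Lemma 2 applies to it.

Now take any real $\tau$. If $\mathcal T\cap(-\infty,\tau]$ is empty, then $C_\tau=\emptyset$ on $\Omega$. Otherwise, choose a nondecreasing sequence $\tau_k$ in this set that eventually reaches or exceeds each of its elements. Then $C_{\tau_k}\uparrow C_\tau$ on $\Omega$. Along a subsequence, the block rules have the same integers $m_i$ and convergent prices. Their limit is almost everywhere a block rule.

Block rules output initial segments of the ranks. Applying this at rational thresholds gives
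$$\sigma_1\le\dots\le\sigma_K\quad\text{almost everywhere}.\tag{4}$$

*Step 2: atoms give flat tiers.* Suppose that $v_j$ jumps at $\tau$. Then some proper subset $B\ni j$ equals $\{i:\sigma_i(p)=\tau\}$ on a subset of $\Omega$ of positive measure. The nonconstant affine function $\bar p_B$ takes at least two values there, so $\tau$ has two distinct prices.

Subtracting the corresponding continuous functions from Lemma 1 shows that $|C_\tau|$ and $|C^-_\tau|$ are continuous on $\mathcal P^\circ$. Being integer-valued, they are constants, say $b$ and $a$. By Lemma 2, the two rules almost everywhere output the top $b$ and the top $a$ labels. Hence $B=(a,b]$, and almost everywhere exactly these ranks have score $\tau$. We declare $B$ a flat tier. Note that $v_i(\tau)\in\{0,1\}$ for every rank $i$.

*Step 3: the other ranks form blocks.* If $j$ is in no flat tier, then $v_j$ is continuous, and $J_j=\{\tau:0<v_j(\tau)<1\}$ is a nonempty open interval. For $\tau\in J_j$, Step 1 gives
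$$R_j(\tau)=\{\bar p_B>\lambda\},$$
where $B\ni j$ is a block and $\lambda$ lies in the open interval $I_B$ of values of $\bar p_B$ on $\mathcal P^\downarrow$.

The pair $(B,\lambda)$ is unique. Indeed, a second pair would define the same half-space, so that
$$\mathbf 1_B/|B|-\lambda\mathbf 1=c\,\big(\mathbf 1_{B'}/|B'|-\lambda'\mathbf 1\big)\quad\text{for some }c>0.$$
Comparing the coordinates at which each side is largest gives $B=B'$. Then $c=1$ and $\lambda=\lambda'$.

The sets $R_j(\tau)$ are nested and have continuous volume, so their indicators are continuous in $L^1$. For each $B$, the set of $\tau\in J_j$ with block $B$ is therefore closed in $J_j$: along a convergent sequence of thresholds, pass to convergent prices and use uniqueness. These finitely many closed sets partition the interval $J_j$, so only one is nonempty. Call its block $B_j$.

The map $\lambda\mapsto\mathrm{vol}\{\bar p_{B_j}>\lambda\}$ is a decreasing homeomorphism from $I_{B_j}$ to $(0,1)$. Hence the price $\lambda(\tau)$ is a continuous, nonincreasing map from $J_j$ onto $I_{B_j}$.

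If $i\in B_j$, then $R_i(\tau)=R_j(\tau)$ throughout $J_j$. Since $v_j$ runs from 0 to 1 on this interval, monotonicity extends the equality to all $\tau$. Thus $i$ is in no flat tier, $J_i=J_j$ and $B_i=B_j$. The blocks therefore partition the ranks outside the flat tiers. We write $J_B$ for the interval of the block $B$.

*Step 4: blocks with overlapping intervals form tiers.* A block rule has a single price, so the price functions of two blocks agree wherever both are defined. On each connected component $J$ of $\bigcup_BJ_B$, they combine into one continuous, nonincreasing function $\lambda$. Declare the union of the blocks with $J_B\subseteq J$ to be a tier.

For a rank $j$ in such a block $B$, the identity $R_j(\tau)=\{\bar p_B>\lambda(\tau)\}$ holds for all $\tau\in J$. To the left of $J_B$ both sides are null, since $\lambda(\tau)\ge\sup I_B$. To the right both have full measure, since $\lambda(\tau)\le\inf I_B$. Also, $\sigma_j\in J_B$ almost everywhere. Applying the identity at rational $\tau$ gives
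$$\sigma_j(p)=\phi_J(\bar p_B)\ \text{ almost everywhere},\qquad\phi_J(x)=\inf\{\tau\in J:\lambda(\tau)<x\}.$$
By continuity, $\lambda(\phi_J(x))=x$ on the union of the intervals $I_B$ of this tier. So $\phi_J$ is strictly decreasing there.

*Step 5: ordering the tiers.* The scores of each tier lie almost everywhere in its component $J$, or at its flat value. Distinct flat tiers have distinct values. By the last sentence of Step 2, a flat value lies in no component. These ranges are thus disjoint intervals and points. By (4), the tiers are consecutive intervals of ranks, in the same order as their ranges.

Let $\sigma^*$ be the resulting tiered score. For a flat tier $h$, let $\psi(2h)$ be its flat value. For any other tier $h$, let $\psi(2h-x)=\phi_J(x)$. Then $\psi$ is strictly increasing and $\sigma_j=\psi(\sigma^*_j)$ almost everywhere. ∎

#### A.2.4 Corollary 1: Uniqueness of the probability score

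By Theorem 1, $\sigma=\psi(\sigma^*)$ on a set $\Omega'\subseteq\mathcal P^\downarrow$ of full measure, for some nondegenerate tiered score $\sigma^*$. Consider the walls
$$\mathcal W_j=\{p\in\mathcal P:p_1>\dots>p_j=p_{j+1}>\dots>p_K>0\}.$$
Continuity of $s$ and symmetry give $\sigma_j=\sigma_{j+1}$ on $\mathcal W_j$.

Suppose that $\sigma^*$ is not a single tier of singleton blocks. Then some $j$ and $j+1$ lie in different tiers, or in adjacent blocks that are not both singletons. In either case, $\sigma^*_j<\sigma^*_{j+1}$ on $\mathcal W_j$. If both ranks lie in flat tiers, then $\sigma_j$ and $\sigma_{j+1}$ are distinct constants, which is a contradiction.

Otherwise, some block $B$ contains exactly one of $j$ and $j+1$. As $K\ge3$, we can pick a third rank $i$. The direction $e_j+e_{j+1}-2e_i$ lies along the wall and changes $p(B)$. So for a fixed $p\in\mathcal W_j$, the value $\bar p_B$ is interior to the range of this block average. Its values on $\Omega'$ are dense in that range. We can therefore choose $x,x'$ in the domain of $\psi$ with
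$$\sigma^*_j(p)<x<x'<\sigma^*_{j+1}(p).$$
Approaching $p$ through $\Omega'$ gives $\sigma_j(p)\le\psi(x)<\psi(x')\le\sigma_{j+1}(p)$, again a contradiction. ∎

### A.3 APS score results

For $x\in[0,K]$, define the least miscoverage at expected size $x$:
$$T_p(x)=\min\Big\{1-\sum_y\pi_yp_y:\ \pi\in[0,1]^K,\ \sum_y\pi_y\le x\Big\}=\sum_jp_{(j)}\min\{1,(j-x)_+\}.$$
As a minimum of affine functions, it is concave in $p$. From (1),
$$S_\beta(p)=\int_0^K\mathbf 1\{T_p(x)>\beta\}\,dx.\tag{5}$$

#### A.3.1 Proposition 2: Integral representation of guessing information

By (5), $\int_0^1S_\beta(p)\,d\beta=\int_0^KT_p(x)\,dx=G(p)-\tfrac12$. This function is concave in $p$. Taking expectations gives the identity, and Jensen's inequality gives its sign. ∎

#### A.3.2 Theorem 2: Calibration threshold for APS

The condition $\alpha(n+1)<2$ means $r\le1$. If $r=0$, both sets are $\mathcal Y$. For $r\ge1$, let
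$$W(t)=\mathbb P(\beta\le t)=\mathbb P\big(\mathrm{Bin}(n,t)\ge r\big).$$
By Proposition 1 and (5),
$$L^{(i)}_{n,\alpha}=\mathbb E\,A(P^{(i)}),\qquad A(p)=\int_0^KW\big(T_p(x)\big)\,dx.$$

*Sufficiency.* If $r=1$, then $W(t)=1-(1-t)^n$ is increasing and concave. Hence $A$ is concave, and Jensen's inequality gives $\Delta_{n,\alpha}\ge0$.

*Necessity.* For $0\le t\le1-1/K$, let $q_t=\big(1-t,\frac t{K-1},\dots,\frac t{K-1}\big)$. The function $T_{q_t}$ falls linearly from 1 to $t$ on $[0,1]$, and from $t$ to 0 on $[1,K]$. Thus
$$A(q_t)=\Psi(t)+(K-1)\Phi(t),\qquad\Psi(t)=\frac1{1-t}\int_t^1W,\qquad\Phi(t)=\frac1t\int_0^tW,$$
with $\Phi(0)=0$. For $2t\le1-1/K$, let $Z$ be constant and let $X$ be a fair coin with posteriors $q_0$ and $q_{2t}$. The prior is $q_t$. Writing $Df(t)=\frac12\big(f(0)+f(2t)\big)-f(t)$, we obtain
$$-\Delta_{n,\alpha}=D\Psi(t)+(K-1)\,D\Phi(t).\tag{6}$$

Let $r\ge2$ and $w=\int_0^1W>0$. As $t\to0$, we have $W(t)=\binom nrt^r+O(t^{r+1})$, so $\Psi(t)=w(1+t+t^2)+O(t^3)$. Therefore
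$$D\Psi(t)=wt^2+O(t^3),\qquad D\Phi(t)=\binom nr\frac{2^{r-1}-1}{r+1}\,t^r+O(t^{r+1}).$$
Both are positive at some $t\le1/4$ that depends only on $n$ and $r$. This $t$ is admissible for every $K\ge2$. Take $c=D\Phi(t)$. ∎

#### A.3.3 Theorem 3: Three-quarters DPI for APS

*The inequality.* Fix $\beta\in(0,1)$. Let $\pi$ attain $S_\beta(P^{(1)})$ in (1), and put $e=\mathbf 1-\pi$, which is a function of $Z$. The miscoverage $m=\sum_ye_yP^{(2)}_y$ satisfies $\mathbb E[m\mid Z]\le\beta$. The vector $\mathbf 1-\min\{1,\beta/m\}\,e$ is feasible in (1) for $P^{(2)}$, where the minimum is 1 if $m=0$. Since $\beta/m+m/(4\beta)\ge1$,
$$K-S_\beta(P^{(2)})\ \ge\ \min\Big\{1,\frac\beta m\Big\}\sum_ye_y\ \ge\ \Big(1-\frac m{4\beta}\Big)\big(K-S_\beta(P^{(1)})\big).$$
Taking expectations, first given $Z$, proves the case $n=\infty$. Averaging over $\beta$ proves it for finite $n$, and the case $r=0$ is trivial.

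*Sharpness.* Apply (6) with $t=\mathbb E\beta=r/(n+1)\le\alpha$. Since $\Phi(x)=\mathbb E(1-\beta/x)_+$, we have $\Phi(2t)\ge1/2$. Also, $\mathrm{Var}(\beta)=t(1-t)/(n+2)\le t^2/r$, so
$$\Phi(t)=\frac{\mathbb E|\beta-t|}{2t}\le\frac1{2\sqrt r}.$$
Thus $D\Phi(t)\ge\frac14-\frac1{2\sqrt r}$. The function $\Psi$ is nondecreasing and at most 1, and $\Psi(0)\ge(1-t)\Psi(t)$. Hence $D\Psi(t)\ge\frac12\big(\Psi(0)-\Psi(t)\big)\ge-\alpha/2$. ∎

#### A.3.4 Theorem 4: Worst-case feature for APS

Let $\varphi(z)=z\,(1-\alpha\max\{1,z\})$, which is concave on $[0,\infty)$. Maximizing separately over $z\le1$ and $z\ge1$ shows that
$$g_\theta(N)=N\max_{z\ge0}\{N\varphi(z)-\theta z\}.\tag{7}$$
The maximum is a non-negative convex function of $N$ that vanishes at 0, so it is nondecreasing. Hence $g_\theta$ is non-negative and convex, with $g_\theta(0)=0$. With $p_{(K+1)}=0$,
$$\int_0^1g_\theta\big(|\Gamma^*_\lambda(p)|\big)\,d\lambda=\sum_j\big(p_{(j)}-p_{(j+1)}\big)g_\theta(j)=\sum_j\big(g_\theta(j)-g_\theta(j-1)\big)p_{(j)}.\tag{8}$$

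*Upper bound.* The increments of $g_\theta$ are nondecreasing. By the rearrangement inequality, the last sum in (8) is the minimum, over all orderings of the labels, of a linear function of $p$. It is therefore concave, and so is $\bar S_\alpha$.

We next show that $S_\alpha\le\bar S_\alpha$. Let $\pi$ attain $S_\alpha(p)$. Its miscoverage is exactly $\alpha$, and for some $\lambda\in(0,1]$ it has $\pi_y=1$ when $p_y>\lambda$ and $\pi_y=0$ when $p_y<\lambda$. Thus
$$H:=\frac1\lambda\int_0^\lambda|\Gamma^*_x(p)|\,dx=\sum_y\min\Big\{1,\frac{p_y}\lambda\Big\}=S_\alpha(p)+\frac\alpha\lambda.$$
Note that $0<\lambda H\le1$. Restrict the integral to $[0,\lambda]$, apply Jensen's inequality, and take $z=1/(\lambda H)\ge1$ in (7). For every $\theta\ge0$, this gives
$$\int_0^1g_\theta\big(|\Gamma^*_x(p)|\big)\,dx\ \ge\ \lambda\,g_\theta(H)\ \ge\ H-\frac\alpha\lambda-\theta=S_\alpha(p)-\theta.$$
So $S_\alpha\le\bar S_\alpha$, and every feature satisfies
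$$\mathbb E\,S_\alpha(P^{(2)})\le\mathbb E\,\bar S_\alpha(P^{(2)})\le\mathbb E\,\bar S_\alpha(P^{(1)}).$$

*A dual formula.* Let $\mu_j$ be the uniform distribution on the $j$ likeliest labels of $p$, and let $d_j=j\,(p_{(j)}-p_{(j+1)})$. Then $p=\sum_jd_j\mu_j$ and $\sum_jd_j=1$. We claim that
$$\bar S_\alpha(p)=\max\Big\{\sum_jj\,d_j\,\varphi(z_j):\ z\in[0,\infty)^K,\ \sum_jd_jz_j\le1\Big\}.\tag{9}$$
The right side is a concave program whose linear constraint is strict at $z=0$. By (7) and (8), its Lagrange dual is Definition 2. Strong duality gives (9), with the dual minimum attained.

The maximum is attained in $[0,1/\alpha]^K$, since $\varphi$ is negative beyond $1/\alpha$. At a maximizer the constraint is tight. Otherwise, some $j$ with $d_j>0$ would have $z_j<1$, where $\varphi$ is strictly increasing.

*The extremal feature.* Take a maximizer $z$, and put $w_j=d_jz_j$ and $m_j=d_j\min\{1,z_j\}$. Since $\sum_jw_j=\sum_jd_j=1$, we can set
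$$\delta=\sum_j(w_j-m_j)=\sum_j(d_j-m_j),\qquad\rho=\frac1\delta\sum_j(d_j-m_j)\mu_j\in\mathcal P,$$
with $\rho$ arbitrary if $\delta=0$. For each $j$ with $w_j>0$, define the posterior
$$q^j=\frac{m_j\mu_j+(w_j-m_j)\rho}{w_j}.$$
Then $\sum_jw_jq^j=p$. So there is a feature that takes the value $j$ with probability $w_j$ and has posterior $q^j$.

Under $q^j$, each label in the support of $\mu_j$ has probability at least $1/(j\max\{1,z_j\})$. A randomized set with miscoverage at most $\alpha$ omits at most $\alpha j\max\{1,z_j\}$ of these $j$ labels in expectation. Hence
$$\sum_jw_jS_\alpha(q^j)\ \ge\ \sum_jd_jz_j\,j\,\big(1-\alpha\max\{1,z_j\}\big)=\bar S_\alpha(p).$$
For general $Z$, apply this construction at $p=P^{(1)}$. The maximizers of (9) in $[0,1/\alpha]^K$ form a nonempty compact set with a Borel graph in $p$, so $z$ can be chosen measurably.

*Comparison with guessing entropy.* Summation by parts gives $\sum_jj\,d_j=\sum_j(2j-1)p_{(j)}=2G(p)-1$. Taking every $z_j=1$ in (9) gives the lower bound in (2). The inequality $\varphi(z)\le z(1-\alpha z)\le1/(4\alpha)$ gives the upper bound. If $\alpha\ge1/2$, then $\varphi$ is maximized at $z=1$, so the lower bound is exact. ∎

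#### A.3.5 Corollary 2: Price of conditional coverage

Add the extremal feature from Theorem 4. By (1), conditional coverage forces an expected size of at least $\mathbb E\,S_\alpha(P^{(2)})=\mathbb E\,\bar S_\alpha(P^{(1)})$ on $(X,Z)$. The expected size on $Z$ is at least as large by assumption.

For attainment, consider the rule that outputs $\mathcal Y$ with probability $1-\alpha$ and $\emptyset$ otherwise. It is conditionally valid, so $S_\alpha\le(1-\alpha)K$ everywhere. By Theorem 4, $\bar S_\alpha(p)$ is an average of values of $S_\alpha$, and therefore
$$S_\alpha(p)\le\bar S_\alpha(p)\le(1-\alpha)K.$$
At each posterior $p$, mix this rule with APS so that the expected size equals $\bar S_\alpha(p)$. The mixture has conditional coverage exactly $1-\alpha$. Since $\bar S_\alpha$ is concave, adding a feature never increases its expected size. ∎
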